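# Recovering Transversality from a Fixed Window with Ridgeless Kernel Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether ridgeless kernel regression converges to the solution of an infinite-horizon economic model when all training dates lie in one fixed interval $[0,T]$. No stationary kernel does so in general. On a concave two-sector problem with discount rate $r$, every such kernel leaves an error of at least $e^{-5rT}$ on every equispaced grid. For the Gaussian kernel and linear models we identify the limit: it consists of the slowest modes, which need not be the stable ones. It is the optimal path when the model's convergence speeds differ by less than $r$, and it can be explosive for every $T$ when they differ by more. We then give one explicit nonstationary kernel that recovers the bounded solution of every well-posed analytic model from any window, however short. For saddle paths, a closed-form kernel also recovers the steady state, at a stretched-exponential rate with a sharp exponent.

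## 1. Introduction

This paper asks how much of the time axis a ridgeless kernel regression must see in order to enforce a boundary condition at infinity. Ebrahimi Kahou, Perla, and Pleiss (2024; henceforth EPP) solve infinite-horizon models by dropping the transversality condition. They impose the laws of motion at $N$ dates in $[0,T]$ and choose the path whose derivative has the least norm. Their consistency theorem identifies the limit as $N\to\infty$ with the trajectory of least norm on $[0,T]$. The link to transversality comes from taking $T$ large, so that explosive trajectories have time to become expensive.

A large $T$ may seem unavoidable, as it is for shooting. However, a kernel norm charges for the whole function, including the part outside the training window. We therefore hold $T$ fixed, let only $N$ grow, and ask which kernels deliver the infinite-horizon solution.

*Kernel Methods.* Two properties of the kernel matter. The first is whether its functions are determined by their values on an interval, so that equations imposed in the window propagate beyond it. The second is whether the kernel is stationary, meaning that $k(s,t)$ depends only on $s-t$. A stationary kernel charges for growth into the past as heavily as for growth into the future. The Matérn kernels used by EPP are stationary, and so is the Gaussian kernel they mention as an alternative.

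*Related Work.* Ebrahimi Kahou et al. (2024) present evidence that neural networks favor non-explosive paths. Scheidegger and Surbek (2026) prove that bounded policies satisfying the first-order conditions at all reachable states are optimal in concave problems, and they exhibit failures when residuals are merely small.

Convergence of minimum-norm collocation for nonlinear equations is due to Chen et al. (2021). Batlle et al. (2023) give rates, and Bacchetta, Ehring, and Haasdonk (2026) allow non-unique solutions. In those results the equation is recovered on the region being sampled. We borrow their weak compactness argument, but our data never approach the boundary at which the missing condition is posed.

The closest idea comes from physics. Bervillier, Boisseau, and Giacomini (2008) and Abbasbandy and Bervillier (2011) find a missing initial value from a Taylor series by mapping a complex sector onto a disc, in one variant without imposing the condition at infinity. Their evidence for convergence is numerical. Our closed-form kernel is built from their conformal map. That analytic kernels can predict exactly away from the data is also known (Yarotsky, 2013).

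*Contributions.* We establish the following.

- **A limit on all stationary kernels:** on one concave problem, their error is bounded below independently of $N$ and of the kernel.
- **The Gaussian selection rule:** in linear models this kernel ranks eigenvalues by $|\operatorname{Re}\lambda|$, whereas Blanchard and Kahn (1980) select by stability. The two rules agree when convergence speeds differ by less than $r$, and no stationary kernel improves this threshold.
- **Consistency from any window:** a single nonstationary kernel works for all well-posed analytic models with bounded solutions.
- **A sharp rate:** for saddle paths, a kernel with shape parameter $p$ has error $\exp(-cN^{1/(p+1)})$, and the power of $N$ cannot be improved for this kernel.

*Structure.* Section 2 gives the models and assumptions. Section 3 states the theorems, Section 4 applies them, and Section 5 concludes. The appendices contain the proofs.

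## 2. Setup

*Problem class.* Let $z=(x,\mu)\in\mathbb R^{2M}$ collect the states and co-states. We suppose that the algebraic equations have been solved for the jump variables. This leaves a vector field $\Phi$ on an open set $U\subset\mathbb R^{2M}$ and the conditions

$$\dot z=\Phi(z),\qquad x(0)=x_0, \tag{1}$$

$$\lim_{t\to\infty}e^{-rt}\,x(t)\odot\mu(t)=0, \tag{2}$$

where $r>0$ and $\odot$ is the componentwise product. A *trajectory* is a maximal path $z:[0,t_+)\to U$ satisfying (1). A *solution* is a trajectory with $t_+=\infty$ that satisfies (2). Throughout, $c$ and $C$ denote positive constants independent of $N$.

*Example: Two-Sector Model.* For $\eta>r/4$, a planner maximizes

$$-\frac12\int_0^\infty e^{-rt}\left(x^\top Px+y^\top P^{-1}y\right)dt\quad\text{subject to}\quad \dot x=\left(\tfrac r2I+S\right)x+y,$$

where $P=\eta\begin{pmatrix}1&0\\0&2\end{pmatrix}$, $S=\eta\begin{pmatrix}0&2\\2&0\end{pmatrix}$, and $x_0=(6,3)$. Variables are deviations from the steady state. The maximum principle gives $y=P\mu$ and

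$$\dot z=Az,\qquad A=\frac r2I+\begin{pmatrix}S&P\\P&-S\end{pmatrix}.$$

The eigenvectors of $A$ are orthogonal and have length $\sqrt{10}$:

| $j$ | $\lambda_j$ | $v_j$ |
|---|---|---|
| 1 | $r/2-2\eta$ | $(2,-1,-2,-1)$ |
| 2 | $r/2-3\eta$ | $(-1,2,-1,-2)$ |
| 3 | $r/2+2\eta$ | $(2,1,2,-1)$ |
| 4 | $r/2+3\eta$ | $(1,2,-1,2)$ |

If a trajectory has a component along $v_3$ or $v_4$, then $|x_1\mu_1|$ grows faster than $e^{rt}$. The unique solution $z^*$ and one explosive trajectory $z^\dagger$ are

$$z^*(t)=5e^{\lambda_1t}v_1+4e^{\lambda_2t}v_2,\qquad z^\dagger(t)=3e^{\lambda_3t}v_3. \tag{3}$$

### 2.1 Assumptions

**Assumption 1 (Analytic and Well-Posed).**

- $\Phi$ is real analytic on $U$.
- There is exactly one solution $z^*$, and it stays in a compact subset of $U$.
- Along every trajectory with $t_+<\infty$, the derivative $\dot z$ is unbounded.

The last item is automatic when $U=\mathbb R^{2M}$. The solution need not converge, so cycles are allowed. Rates require more.

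**Assumption 2 (Regular Saddle Path).**

- $z^*(t)$ converges to a steady state $z_\infty$, and $D\Phi(z_\infty)$ has no eigenvalue on the imaginary axis.
- If $v$ is bounded on $[0,\infty)$, satisfies $\dot v=D\Phi(z^*(t))v$, and has state component zero at $t=0$, then $v=0$.

The two-sector model satisfies both assumptions.

### 2.2 Key Insight

A mode that decays quickly forward in time explodes quickly backward in time. A stationary kernel that extrapolates beyond $T$ also extrapolates to negative dates, which have no economic meaning. It can then find a fast stable mode more expensive than a slow explosive one.

The remedy is a function space that continues paths uniquely into the future, does not require them to exist in the distant past, and contains no exponentially growing function. In such a space, the only path satisfying (1) on $[0,T]$ is the solution.

## 3. Method

### 3.1 Kernel Method

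Let $k$ be a continuous positive definite kernel with reproducing kernel Hilbert space $\mathcal H$. Stationary kernels are taken on $\mathbb R$, and the others on $[0,\infty)$. For a vector of functions, $\|f\|^2$ is the sum of the squared $\mathcal H$-norms of its components. Given a set $\mathcal D=\{t_1,\dots,t_N\}$ of distinct dates in $[0,T]$, the ridgeless problem of EPP is

$$\min_{\hat z}\ \|\dot{\hat z}\|^2\quad\text{s.t.}\quad \hat x(0)=x_0,\qquad \dot{\hat z}(t_i)=\Phi(\hat z(t_i))\ \text{ for all }t_i\in\mathcal D. \tag{4}$$

The unknowns are $\hat\mu(0)$ and $\dot{\hat z}\in\mathcal H^{2M}$. By orthogonal projection, each component of an optimal $\dot{\hat z}$ is a combination of the functions $k(\cdot,t_i)$ and $\int_0^{t_i}k(\cdot,s)\,ds$. The computations in EPP keep only the first family, and we call that version the *restricted form*. Our results concern (4) unless stated otherwise.

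### 3.2 Transversality with Stationary Kernels

Write $T-\mathcal D$ for the mirror image of the training set.

**Theorem 1 (Time Reversal).** *Take the two-sector model with $\eta=r$, any stationary kernel, any $T>0$, and any nonempty $\mathcal D$. For at least one of the training sets $\mathcal D$ and $T-\mathcal D$, every minimizer of (4) satisfies*

$$\max_{t\in\{0,T\}}|\hat z(t)-z^*(t)|\ \ge\ e^{-5rT}.$$

*The same holds for the restricted form.*

*Proof.* See Appendix A. ∎

The bound therefore holds on every equispaced grid from $0$ to $T$. For independent uniform dates, it holds with probability at least $1/2$ for each $N$.

Stationary kernels can still succeed on other models, and for the Gaussian kernel we can say what is selected. Let $\Phi(z)=Az$, where $A$ is diagonalizable over $\mathbb C$ and has no eigenvalue on the imaginary axis. Order the eigenvalues so that $\gamma_j=|\operatorname{Re}\lambda_j|$ is nondecreasing. If $\Delta=\gamma_{M+1}-\gamma_M>0$, the first $M$ eigenvalues define a real invariant subspace $E$, which we call the *slow subspace*.

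**Theorem 2 (Gaussian Selection Rule).** *Suppose that $\Delta>0$ and that $E$ contains no nonzero vector with $x=0$. Let $z^{\rm slow}$ be the unique trajectory in $E$, and let $k(s,t)=\exp(-(s-t)^2/2\ell^2)$. Fix any $T,T',\ell>0$. For all large $N$ and every set of $N$ dates in $[0,T]$, problem (4) has a unique minimizer, and*

$$\sup_{0\le t\le T'}|\hat z_N(t)-z^{\rm slow}(t)|\le C\,N^{3/4}e^{-\Delta\ell\sqrt N}.$$

*Proof.* See Appendix B. ∎

The proof shows that fitting a mode $e^{\lambda t}$ requires a norm of $e^{|\operatorname{Re}\lambda|\ell\sqrt N}$, up to powers of $N$. In effect, the Gaussian kernel trains on $[-\ell\sqrt N,\ell\sqrt N]$, whatever the value of $T$.

**Corollary 3 (The Discount Rate as a Threshold).** *Let $A$ be diagonalizable and come from a discounted linear-quadratic problem satisfying Assumptions 1 and 2. Suppose it has $M$ stable eigenvalues, with real parts $-\kappa_1\ge\dots\ge-\kappa_M$.*

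*(a) If $\kappa_M-\kappa_1<r$, the Gaussian estimator converges to $z^*$, with $\Delta=r-(\kappa_M-\kappa_1)$.*

*(b) If $\kappa_M-\kappa_1>r$ and the hypotheses of Theorem 2 hold, it converges to an explosive trajectory for all $x_0$ outside a proper subspace.*

*Proof.* The matrix $A-\frac r2I$ is Hamiltonian, so the spectrum of $A$ is invariant under $\lambda\mapsto r-\lambda$. The unstable eigenvalues thus have real parts $\kappa_j+r$. In case (a), $E$ is the stable subspace, and Assumption 2 supplies the remaining hypothesis of Theorem 2. In case (b), an unstable mode is slower than a stable one, so $E$ meets the stable subspace in dimension less than $M$. ∎

The model in Theorem 1 has $\kappa_2-\kappa_1=r$. Hence, on equispaced or uniformly sampled dates, no stationary kernel extends part (a) even to the case of equality.

### 3.3 Consistency

We now return to nonlinear models. As in the consistency theorem of EPP, we confine $\hat\mu(0)$ to a compact set $\mathcal K$. We assume that $\mu^*(0)$ is interior to $\mathcal K$ and that $\{x_0\}\times\mathcal K\subset U$. We also assume that the fill distance $h_N=\max_{t\in[0,T]}\operatorname{dist}(t,\mathcal D_N)$ tends to zero.

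Since $U$ is open, the minimum in (4) might not be attained. Call a sequence of feasible paths *admissible* if $\limsup\|\dot{\hat z}_N\|\le\|\dot z^*\|$. When $\dot z^*\in\mathcal H^{2M}$, the solution is itself feasible, so every sequence that solves (4) to within $o(1)$ is admissible.

With $\psi_j(t)=\sinh(\pi(jt+1)/2)$, define

$$k_\infty(s,t)=\frac{(s+2)(t+2)}{\pi}\sum_{j=1}^\infty e^{-2e^j}\,\frac{\psi_j'(s)\,\psi_j'(t)}{(\psi_j(s)+\psi_j(t))^2}. \tag{5}$$

This kernel depends on neither the model nor the window.

**Theorem 4 (Consistency from Any Window).** *Let Assumption 1 hold, let $k=k_\infty$, and fix any $T>0$. Then $\dot z^*\in\mathcal H^{2M}$, and every admissible sequence satisfies*

$$\hat\mu_N(0)\to\mu^*(0),\qquad \|\dot{\hat z}_N-\dot z^*\|\to0.$$

*In particular, $\hat z_N\to z^*$ uniformly on every bounded subinterval of $[0,\infty)$.*

*Proof.* See Appendix C. ∎

For saddle paths a simpler kernel gives more. For $p\ge1$ and $\ell>0$, let

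$$k_{p,\ell}(s,t)=\frac{[(s+\ell)(t+\ell)]^{(p-1)/2}}{[(s+\ell)^p+(t+\ell)^p]\,(s+2\ell)(t+2\ell)},\qquad L_N=N^{1/(p+1)}. \tag{6}$$

**Theorem 5 (Sharp Rate).** *Under Assumptions 1 and 2 there are $p_0\ge1$ and $\ell_0>0$ with the following property. If $k=k_{p,\ell}$ with $p\ge p_0$ and $\ell\le\ell_0$, then $\dot z^*\in\mathcal H^{2M}$, and for every $T>0$:*

*(a) Every admissible sequence converges to $z^*$ uniformly on $[0,\infty)$.*

*(b) For every admissible sequence and all large $N$,*

$$\sup_{0\le t\le L_N}|\hat z_N(t)-z^*(t)|+|\hat z_N(L_N)-z_\infty|\le Ce^{-cL_N}.$$

*(c) In the two-sector model, the minimizers satisfy $|\hat\mu_N(0)-\mu^*(0)|\ge e^{-CL_N}$ for all large $N$.*

*Proof.* See Appendix D. ∎

## 4. Results

### 4.1 Neoclassical Growth Model

The main example of EPP has $U=(0,\infty)^2$, $f(x)=x^a$ with $0<a<1$, and

$$\dot x=f(x)-\delta x-1/\mu,\qquad \dot\mu=\mu\,(r+\delta-f'(x)).$$

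It has a unique solution, which converges to the interior steady state (Acemoglu, 2009, Ch. 8).

*Verification.* Suppose $\dot z$ were bounded on a trajectory with $t_+<\infty$. Then $z$ would converge to a point of $\partial U$. But the first equation bounds $1/\mu$, and the second then bounds $f'(x)$, so the limit lies in $U$. This gives Assumption 1.

The Jacobian at the steady state has determinant $f''/\mu<0$. Moreover, every solution $(\xi,\nu)$ of the variational equation satisfies

$$\frac{d}{dt}\left(e^{-rt}\xi\nu\right)=e^{-rt}\left(\nu^2/\mu^2-\mu f''\xi^2\right).$$

If $(\xi,\nu)$ is bounded and $\xi(0)=0$, the right side integrates to zero, so $\xi=\nu=0$. This gives Assumption 2.

*Results.* By Theorems 4 and 5, the laws of motion over an arbitrarily short initial period suffice to recover the whole transition and the steady state. For the linearized model the Gaussian kernel also recovers the transition, since $M=1$ forces $\Delta=r$.

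### 4.2 Two-Sector Model

Here $\kappa_2-\kappa_1=\eta$, and there are three regimes.

- If $\eta<r$, the Gaussian estimator converges to $z^*$.
- If $\eta=r$, no stationary kernel converges to $z^*$ on equispaced grids.
- If $\eta>r$, then $E=\operatorname{span}(v_1,v_3)$. The Gaussian estimator converges to the explosive path $z^\dagger$ in (3), for every lengthscale and however large $T$ is.

The kernel $k_\infty$ recovers $z^*$ in all three.

### 4.3 Future Directions

Our convergence results are asymptotic and assume exact arithmetic. Analytic continuation is ill-conditioned, so they do not show that short windows are advisable in floating point. The tradeoff between $T$ and numerical precision remains to be quantified. We also leave open the Gaussian limit in nonlinear models, and the choice among several paths that all satisfy transversality.

## 5. Conclusion

Ridgeless regression can enforce transversality exactly in the limit without a growing horizon. Stationary kernels cannot guarantee this, because they treat the past and the future alike, and in linear control problems the discount rate marks where their guarantee ends. A suitable nonstationary kernel removes the obstruction for analytic models.

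## Appendix A. Proof of Theorem 1

Call a scalar function $u$ a *$\lambda$-mode* if $\dot u\in\mathcal H$ and $\dot u(t_i)=\lambda u(t_i)$ on $\mathcal D$. Define its least cost by

$$Q(\lambda)=\inf\{\|\dot u\|: u\text{ is a }\lambda\text{-mode and }u(0)=1\}.$$

For the restricted form, replace $\mathcal H$ by the span of the $k(\cdot,t_i)$. Since $|\dot u|+|u-1|\le C\|\dot u\|$ on $[0,T]$, we have $Q(\lambda)\ge c>0$ for $\lambda\ne0$, uniformly in $\mathcal D$.

**Lemma 6.** *Take the two-sector model and any kernel. Write a minimizer as $\hat z=\sum_j u_jv_j$, and set $a_j=u_j(0)$ and $Q_j=Q(\lambda_j)$. Then $\|\dot u_j\|=|a_j|Q_j$, with $0\cdot\infty=0$. If $Q_1,Q_2,Q_3$ are finite, then*

$$5a_1Q_1^2+4a_2Q_2^2=3a_3Q_3^2. \tag{7}$$

*Proof.* By orthogonality, the objective is $10\sum_j\|\dot u_j\|^2$. The constraints at the training dates say that each $u_j$ is a $\lambda_j$-mode, and the initial condition involves only the $a_j$. Hence $\|\dot u_j\|=|a_j|Q_j$, and $a$ minimizes $\sum_j a_j^2Q_j^2$ subject to the initial condition. The vector $5v_1+4v_2-3v_3$ has state component zero. The first-order condition in that direction is (7). ∎

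*Proof of Theorem 1.* With $\eta=r$ we have $\lambda_3=-\lambda_2=5r/2$. Put $\varepsilon=e^{-5rT/2}$, and let primes mark costs for $T-\mathcal D$. Suppose that both training sets have minimizers with error below $\varepsilon^2$ at $0$ and at $T$. Each coordinate $u_j$ then has error below $\varepsilon^2/3$ at these dates, so

$$a_1>0,\qquad 3<a_2<5,\qquad |a_3|<\varepsilon^2/3,\qquad u_2(T)>3\varepsilon .$$

In particular, $Q_1$ and $Q_2$ are finite.

By stationarity, $f\mapsto f(T-\cdot)$ is an isometry of $\mathcal H$ that takes $k(\cdot,t)$ to $k(\cdot,T-t)$. Thus $u_2(T-t)/u_2(T)$ is a $\lambda_3$-mode for $T-\mathcal D$, in either form of the problem, and it equals $1$ at $t=0$. Therefore

$$Q_3'\le \frac{a_2Q_2}{u_2(T)}\le\frac{5Q_2}{3\varepsilon}<\infty.$$

Exchanging the two training sets shows that $Q_3$ is finite too.

Now (7) gives $12Q_2^2\le\varepsilon^2Q_3^2$, so $Q_2\le\varepsilon Q_3/3$ and $Q_3'\le\frac59Q_3$. By symmetry $Q_3\le\frac59Q_3'$. This is impossible, because both costs are positive and finite. ∎

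## Appendix B. Proof of Theorem 2

Rescale time so that $\ell=1$, which multiplies each eigenvalue by $\ell$. Then translate time so that $\sum_i t_i=0$. The training dates and the initial date $t_0$ now lie in $[-T,T]$. All estimates below hold for large $N$, uniformly over such dates.

We complexify $\mathcal H$. It then consists of the functions $f(t)=e^{-t^2/2}F(t)$ with $F$ entire and

$$\|f\|^2=\frac1\pi\int_{\mathbb C}|F(t)|^2e^{-|t|^2}\,dA(t)<\infty$$

(Steinwart, Hush, and Scovel, 2006). The reproducing property gives $|F(t)|\le\|f\|e^{|t|^2/2}$, that is, $|f(t)|\le\|f\|e^{(\operatorname{Im}t)^2}$. Set

$$R=\sqrt N,\qquad \sigma^2=\frac1N\sum_{i=1}^N t_i^2,\qquad \Pi(t)=\prod_{i=1}^N(t-t_i),\qquad q(t)=\frac{\Pi(t)e^{-t^2/2}}{R^Ne^{-N/2}}.$$

**Lemma 7.**

*(a) $|\Pi(t)|\ge cR^N$ on the circle $|t|=R$.*

*(b) $q(R+y)-e^{-\sigma^2/2-y^2}\to0$ for each real $y$.*

*(c) $|q(s)|\le Ce^{-(R-|s|)^2/4}$ for real $s$. Consequently $|q(R+y)|\le Ce^{-y^2/8}$ when $R+y\ge-T$.*

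*(d) $\|q\|\le CN^{1/4}$.*

*Proof.* Because the dates sum to zero, for $|t|\ge2T$ we have

$$\log\frac{\Pi(t)}{t^N}=-\frac{N\sigma^2}{2t^2}+O\!\left(\frac N{|t|^3}\right).$$

This proves (a). Together with $(1+y/R)^Ne^{-Ry-y^2/2}\to e^{-y^2}$, it proves (b).

The arithmetic-geometric mean inequality gives $|\Pi(t)|^2\le(|t|^2+\sigma^2)^N$ for complex $t$. For real $s$, put $v=(s^2+\sigma^2)^{1/2}$. Using $\log(v/R)\le v/R-1$, we get

$$|q(s)|\le e^{\sigma^2/2}(v/R)^Ne^{(R^2-v^2)/2}\le e^{\sigma^2/2}e^{-(v-R)^2/2}.$$

Since $0\le v-|s|\le T$, the first bound in (c) follows. The second follows from $|s|-s\le2T$ for $s\ge-T$.

Finally,

$$\|\Pi e^{-t^2/2}\|^2\le\int_0^\infty(y+\sigma^2)^Ne^{-y}\,dy\le e^{\sigma^2}N!,$$

and Stirling's formula gives (d). ∎

**Lemma 8.** *Fix $\lambda\in\mathbb C$ with $\gamma=|\operatorname{Re}\lambda|>0$.*

*(a) Every $\lambda$-mode $u$ satisfies*

$$|u(t_0)|\le CRe^{-\gamma R}\|\dot u\|,\qquad |\dot u(s)-\lambda u(s)|\le CR\,\|\dot u\|\,|q(s)|\quad\text{for }s\in[-R,R].$$

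*(b) Some $\lambda$-mode has $u(t_0)=1$ and $\|\dot u\|\le CN^{1/4}e^{\gamma R}$.*

*Proof.* The reflection $t\mapsto-t$ preserves the setting, so assume $\operatorname{Re}\lambda>0$.

(a) Put $J=\|\dot u\|$ and $\rho=\dot u-\lambda u$. We have $|u(t_1)|\le J/|\lambda|$. Integrating $\dot u$ along the segment from $t_1$ to $t$ gives

$$|u(t)|+|\rho(t)|\le CJ(1+|t|)e^{(\operatorname{Im}t)^2}. \tag{8}$$

Hence $|e^{t^2/2}\rho(t)|\le CJRe^{N/2}$ on $|t|=R$. Since $\rho$ vanishes on $\mathcal D$, the quotient $\rho/q$ is entire. By Lemma 7(a), it is bounded by $CJR$ on this circle. The maximum principle gives the second inequality.

By (8), $u$ grows at most linearly on the real line, so

$$u(t_0)=-\int_{t_0}^\infty e^{-\lambda(s-t_0)}\rho(s)\,ds .$$

For $s\le R$, use the second inequality and Lemma 7(c). For $s>R$, use (8). Each part of the integral is at most $CJRe^{-\gamma R}$ in modulus.

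(b) Define $u(t)=\int_0^\infty e^{-\lambda s}q(t+s)\,ds$. Translations are isometries of $\mathcal H$, so $\|u\|\le\|q\|/\gamma$. Also $\dot u=\lambda u-q$. Thus $u$ is a $\lambda$-mode with $\|\dot u\|\le CN^{1/4}$. By Lemma 7(b), Lemma 7(c), and dominated convergence,

$$e^{\lambda(R-t_0)}u(t_0)=\int_{t_0-R}^\infty e^{-\lambda y}q(R+y)\,dy=\sqrt\pi\,e^{\lambda^2/4-\sigma^2/2}+o(1).$$

Hence $|u(t_0)|\ge ce^{-\gamma R}$, and dividing by $u(t_0)$ finishes the proof. ∎

*Proof of Theorem 2.* Let $v_j$ be a basis of eigenvectors, and write $z^{\rm slow}(t_0)=\sum_{j\le M}b_jv_j$. With the modes $u_j$ from Lemma 8(b), the path $\operatorname{Re}\sum_{j\le M}b_ju_jv_j$ is feasible.

Since $A$ is invertible, the constraint at $t_1$ determines $\hat z(t_0)$ as a continuous linear function of $\dot{\hat z}$. The feasible derivatives therefore form a nonempty closed affine set. So there is a unique minimizer, and

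$$\|\dot{\hat z}\|\le CN^{1/4}e^{\gamma_MR}.$$

Write $\hat z=\sum_j\hat u_jv_j$. Each $\hat u_j$ is a $\lambda_j$-mode with $\|\dot{\hat u}_j\|\le C\|\dot{\hat z}\|$. Lemma 8(a) yields

$$|\hat u_j(t_0)|\le CN^{3/4}e^{-\Delta R}\qquad\text{for }j>M.$$

By the hypothesis on $E$, a vector is determined by its state component and its last $M$ eigencoordinates. As $\hat z(t_0)$ and $z^{\rm slow}(t_0)$ have the same state component,

$$|\hat z(t_0)-z^{\rm slow}(t_0)|\le CN^{3/4}e^{-\Delta R}.$$

On any fixed bounded interval, Lemmas 8(a) and 7(c) give $|\dot{\hat z}-A\hat z|=O(e^{-N/5})$. Gronwall's inequality completes the proof. ∎

## Appendix C. Proof of Theorem 4

Call a smooth function $g$ on an interval a *Denjoy function* if, on each compact subinterval, there is a $C$ such that

$$|g^{(n)}|\le C^{n+1}\,n!\,(\log(n+2))^n\qquad\text{for all }n\ge0.$$

These functions form a vector space containing the real analytic functions. By the Denjoy–Carleman theorem, a Denjoy function that vanishes on a nontrivial subinterval vanishes identically (Hörmander, 1983, Theorem 1.3.8).

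**Lemma 9.** *Let Assumption 1 hold. Suppose that every $f\in\mathcal H$ is a Denjoy function with $f(t)=O(1+t)$, and that $\dot z^*\in\mathcal H^{2M}$. Then every admissible sequence satisfies $\hat z_N(0)\to z^*(0)$ and $\|\dot{\hat z}_N-\dot z^*\|\to0$.*

*Proof.* Any subsequence has a further subsequence along which $\hat z_N(0)$ converges in $\{x_0\}\times\mathcal K$ and $\dot{\hat z}_N$ converges weakly. The map $t\mapsto k(\cdot,t)$ is continuous into $\mathcal H$, so weak convergence implies locally uniform convergence. Thus $\hat z_N\to\bar z$ in $C^1$ on bounded intervals, where $\dot{\bar z}\in\mathcal H^{2M}$ and $\bar z(0)\in U$.

Choose $b\in(0,T]$ with $\bar z([0,b])\subset U$. Every point of $[0,b]$ is a limit of training dates, so $\bar z$ satisfies (1) there. Let $z:[0,t_+)\to U$ be the trajectory starting at $\bar z(0)$. It is real analytic, so $\dot z-\dot{\bar z}$ is a Denjoy function. This difference vanishes on $[0,b]$, and hence on $[0,t_+)$.

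It follows that $\dot z=O(1+t)$. Assumption 1 gives $t_+=\infty$, and $z=O(1+t^2)$ implies (2). By uniqueness, $\bar z=z^*$. The whole sequence therefore converges weakly, and $\limsup\|\dot{\hat z}_N\|\le\|\dot z^*\|$ upgrades this to convergence in norm. ∎

Fix a complex neighborhood $V$ of the closure of $z^*([0,\infty))$ to which $\Phi$ extends holomorphically. Define the half-strips

$$\Omega_j=\{t\in\mathbb C:\operatorname{Re}t>-1/j,\ |\operatorname{Im}t|<1/j\}.$$

**Lemma 10.** *Under Assumption 1, $z^*$ extends holomorphically to some $\Omega_j$, with values in a compact subset of $V$.*

*Proof.* By compactness and Cauchy's existence theorem, $z^*$ extends to a disc of fixed radius about each $t\ge0$, with values in a fixed compact subset of $V$. The extensions agree on overlaps by the identity theorem. The union of the discs contains $\Omega_j$ for large $j$. ∎

*Proof of Theorem 4.* The function $\psi_j$ maps $\Omega_j$ conformally onto the right half-plane, whose Bergman kernel is $1/(\pi(\zeta+\bar\omega)^2)$. Hence $k_\infty=\sum_je^{-2e^j}k_j$, where $k_j$ reproduces the space $\mathcal H_j$ of holomorphic functions on $\Omega_j$ that are real on the real axis and satisfy

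$$\|f\|_j^2=\int_{\Omega_j}\left|\frac{f(t)}{t+2}\right|^2dA(t)<\infty .$$

Each $\mathcal H_j$ is contained in $\mathcal H$. By Lemma 10, $\dot z^*=\Phi(z^*)$ is bounded and holomorphic on some $\Omega_j$, so $\dot z^*\in\mathcal H^{2M}$.

Let $f\in\mathcal H_j$ and $t\ge0$. The mean value inequality bounds $|f|$ by $2j(t+3)\|f\|_j$ on the disc of radius $1/(2j)$ about $t$. Cauchy's estimate then gives

$$|f^{(n)}(t)|\le(t+3)\,n!\,(2j)^{n+1}\|f\|_j .$$

Next, for $m\ge1$,

$$\sum_{j\ge1}j^me^{-e^j}\le(2\log(m+1))^m .$$

Indeed, if $j>2\log(m+1)$, then $m\le e^{j/2}$ and $\log j\le e^{j/2}/2$, so the $j$th term is at most $e^{-e^j/2}$. The other terms are at most $(2\log(m+1))^me^{-e^j}$. The claim follows from $\sum_j(e^{-e^j}+e^{-e^j/2})<1$.

By the description of a sum of kernels (Aronszajn, 1950), each $f\in\mathcal H$ equals $\sum_je^{-e^j}f_j$ with $\sum_j\|f_j\|_j^2=\|f\|^2$. Combining the last two displays gives

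$$|f^{(n)}(t)|\le(t+3)\,n!\,(4\log(n+2))^{n+1}\|f\|. \tag{9}$$

Thus Lemma 9 applies. ∎

*The restricted form.* Lemma 9 needs only that the largest residual at the training dates tends to zero. The projection of $\dot z^*$ onto the span of the $k(\cdot,t_i)$ interpolates $\dot z^*$ and has no larger norm. By (9), it lies within $O(h_N)$ of $\dot z^*$ on $[0,T]$, so the corresponding path from $z^*(0)$ has residuals $O(h_N)$. Theorem 4 therefore also holds for the restricted form when the laws of motion are imposed with tolerance $\sqrt{h_N}$.

## Appendix D. Proof of Theorem 5

Let $\theta=\pi/(2p)$ and $\Sigma=\{t:|\arg(t+\ell)|<\theta\}$. With $\tau(t)=\log(t+\ell)$ and $w(t)=(t+\ell)^{-1/2}(t+2\ell)^{-1}$,

$$k_{p,\ell}(s,t)=\tfrac12\,w(s)w(t)\operatorname{sech}\!\left(\tfrac p2(\tau(s)-\tau(t))\right).$$

The Fourier transform of $\operatorname{sech}(p\tau/2)$ is proportional to $\operatorname{sech}(2\theta\omega)$. By the Paley–Wiener theorem, its space consists of the holomorphic functions $g$ on $|\operatorname{Im}\tau|<\theta$ with uniformly bounded $L^2$ norms on horizontal lines. Writing $f=w\cdot(g\circ\tau)$, we see that $\mathcal H$ consists of the holomorphic functions on $\Sigma$, real on the real axis, for which

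$$\sup_{|\varphi|<\theta}\int_0^\infty\left|(\ell+se^{i\varphi})\,f(-\ell+se^{i\varphi})\right|^2ds \tag{10}$$

is finite. Moreover, (10) is comparable to $\|f\|^2$. Define also

$$B(t)=\prod_{i=1}^N\frac{(t+\ell)^p-(t_i+\ell)^p}{(t+\ell)^p+(t_i+\ell)^p}.$$

**Lemma 11.** *Let $f$ be holomorphic on $\Sigma$ and real on the real axis.*

*(a) If $|f(t)|\le|t+2\ell|^{-2}$ on $\Sigma$, then $\|f\|\le C$.*

*(b) If $f\in\mathcal H$, then $\left|\int_0^tf\right|\le C\|f\|$ for all $t\in\Sigma$.*

*(c) If $f\in\mathcal H$ vanishes on $\mathcal D$, then for $t\ge0$,*

$$|f(t)|\le\|f\|\sqrt{k(t,t)}\,|B(t)|,\qquad |B(t)|\le\exp\!\left(-\frac{N\ell^p}{(t+T+\ell)^p}\right).$$

*Proof.* Since $\theta\le\pi/2$, we have $|\ell+se^{i\varphi}|^2\ge\ell^2+s^2$. With (10), this proves (a).

By Cauchy–Schwarz, it also bounds the integral of $|f|$ along each ray from $-\ell$ by $C\|f\|$. Join $0$ to $t$ by two such rays and an arc of radius $s$ about $-\ell$. The function $g$ is bounded on closed substrips, so the arc contributes $O(\sqrt s)$. Letting $s\to0$ proves (b).

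For (c), $|f(t)|$ is at most $\|f\|$ times the distance from $k(\cdot,t)$ to the span of the $k(\cdot,t_i)$. The squared distance is a ratio of Gram determinants, and Cauchy's determinant formula evaluates it as $k(t,t)B(t)^2$. The bound on $B$ follows from $|a-b|/(a+b)\le\exp(-2\min(a,b)/(a+b))$ for $a,b>0$. ∎

**Lemma 12.** *Under Assumptions 1 and 2, for all large $p$ and small $\ell$, the solution extends holomorphically to $\Sigma$. Its values lie in a compact subset of $V$, and $|\dot z^*(t)|\le Ce^{-c|t|}$.*

*Proof.* The stable manifold theorem gives $|z^*(s)-z_\infty|\le Ce^{-as}$ for $s\ge0$ and some $a>0$. On a closed complex ball about $z_\infty$ in $V$, we have $|\Phi(z)|\le b|z-z_\infty|$ for some $b\ge a$.

For large real $s$, Picard iteration therefore extends $z^*$ to the disc $|t-s|<as/(2b)$, where

$$|z^*(t)-z_\infty|\le Ce^{-as+b|t-s|}\le Ce^{-as/2}.$$

These extensions agree with each other and with the one in Lemma 10. Together they cover $\Sigma$ when $\theta$ and $\ell$ are small. The bound on $\dot z^*=\Phi(z^*)$ follows. ∎

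**Lemma 13.** *Let Assumption 2 hold, and put $A(t)=D\Phi(z^*(t))$. There is a $C_0$ such that every bounded $C^1$ path $v$ on $[0,\infty)$ with state component zero at $t=0$ satisfies*

$$\sup|v|\le C_0\sup|\dot v-Av|.$$

*Proof.* We may assume that $g=\dot v-Av$ is bounded. Since $A(t)$ converges to a hyperbolic matrix, the system has an exponential dichotomy on $[0,\infty)$. Hence $\dot u=Au+g$ has a solution with $\sup|u|\le C\sup|g|$ (Coppel, 1978, Lectures 3 and 4).

The difference $v-u$ is a bounded homogeneous solution. On the finite-dimensional space of such solutions, the size of the initial state component is a norm, by Assumption 2. Thus $\sup|v-u|\le C|u(0)|$. ∎

*Proof of Theorem 5.* (a) Lemmas 11(a) and 12 give $\dot z^*\in\mathcal H^{2M}$. Elements of $\mathcal H$ are analytic and bounded on $[0,\infty)$, so Lemma 9 applies. By Lemma 11(b), the error $e_N=\hat z_N-z^*$ tends to zero uniformly on all of $\Sigma$.

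(b) For large $N$, the path $\hat z_N$ consequently maps $\Sigma$ into a fixed compact subset of $V$. The residual $\rho=\dot{\hat z}_N-\Phi(\hat z_N)$ is then holomorphic on $\Sigma$, and it is bounded on $[0,\infty)$ uniformly in $N$. By (10) and Lemma 11(a), $\|\rho/(t+2\ell)^2\|\le C$. Since $\rho$ vanishes on $\mathcal D$ and $N/L_N^p=L_N$, Lemma 11(c) gives a $c_1>0$ with

$$|\rho(t)|\le Ce^{-c_1L_N}\qquad\text{for }0\le t\le2L_N.$$

Put $\beta=\min(c_1/2,\,1/(3C_0))$ and $m(t)=1+e^{\beta(2L_N-t)}$. Then $|\dot m|\le\beta m$ and $\sup|m\rho|\le C$. We also have $\dot e_N-Ae_N=\rho+O(|e_N|^2)$. Applying Lemma 13 to $me_N$ gives

$$\sup|me_N|\le C_0\left((\beta+o(1))\sup|me_N|+C\right).$$

Hence $\sup|me_N|\le C$ for large $N$, and $|e_N|\le Ce^{-\beta L_N}$ on $[0,L_N]$. The steady-state bound follows because $z^*$ converges exponentially.

(c) Let $q(t)=B(t)/(t+2\ell)^2$ and $u(t)=\int_0^\infty e^{-\lambda_3s}q(t+s)\,ds$. For $t\in\Sigma$ and $s\ge0$ we have $t+s\in\Sigma$, $|B(t+s)|\le1$, and $|t+s+2\ell|\ge|t+2\ell|$. By Lemma 11(a), $\dot u=\lambda_3u-q$ has norm at most $C$, and so $u$ is a $\lambda_3$-mode.

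We bound $u(0)$ from below. On $[0,T]$, Lemma 11(c) gives $|B|\le e^{-cN}$. On $(T,\infty)$, $B$ is positive. On $[L_N,L_N+1]$, each factor of $B$ is at least $1-CL_N^{-p}$, so $B\ge e^{-CL_N}$ there. Thus $u(0)\ge e^{-CL_N}$ and $Q_3\le e^{CL_N}$ for large $N$.

By (a), $a_1\to5$ and $a_2\to4$, and the constraint $\hat\mu(0)\in\mathcal K$ is eventually slack. The problem is convex, so Lemma 6 applies. Since $Q_2\ge c$, equation (7) gives $a_3\ge4Q_2^2/Q_3^2\ge e^{-CL_N}$. Finally,

$$|\hat\mu_N(0)-\mu^*(0)|=|\hat z_N(0)-z^*(0)|\ge\sqrt{10}\,a_3. \qquad ∎$$

## References

Abbasbandy, S., and C. Bervillier (2011). Analytic continuation of Taylor series and the boundary value problems of some nonlinear ordinary differential equations. arXiv:1104.5073.

Acemoglu, D. (2009). *Introduction to Modern Economic Growth*. Princeton University Press.

Aronszajn, N. (1950). Theory of reproducing kernels. *Transactions of the American Mathematical Society* 68.

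Bacchetta, M., T. Ehring, and B. Haasdonk (2026). On symmetric kernel collocation for nonlinear PDEs. arXiv:2607.06276.

Batlle, P., Y. Chen, B. Hosseini, H. Owhadi, and A. M. Stuart (2023). Error analysis of kernel/GP methods for nonlinear and parametric PDEs. arXiv:2305.04962.

Bervillier, C., B. Boisseau, and H. Giacomini (2008). Analytical approximation schemes for solving exact renormalization group equations. II. Conformal mappings. *Nuclear Physics B* 801.

Blanchard, O. J., and C. M. Kahn (1980). The solution of linear difference models under rational expectations. *Econometrica* 48.

Chen, Y., B. Hosseini, H. Owhadi, and A. M. Stuart (2021). Solving and learning nonlinear PDEs with Gaussian processes. *Journal of Computational Physics* 447.

Coppel, W. A. (1978). *Dichotomies in Stability Theory*. Springer.

Ebrahimi Kahou, M., J. Fernández-Villaverde, S. Gómez-Cardona, J. Perla, and J. Rosa (2024). Spooky boundaries at a distance. Working paper.

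Ebrahimi Kahou, M., J. Perla, and G. Pleiss (2024). Solving models of economic dynamics with ridgeless kernel regressions. arXiv:2406.01898.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Scheidegger, S., and O. Surbek (2026). Kritik der neuronalen Vernunft: Pathologies and remedies in deep learning for dynamic economic models. arXiv:2612.39990.

Steinwart, I., D. Hush, and C. Scovel (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory* 52.

Yarotsky, D. (2013). Examples of inconsistency in optimization by expected improvement. *Journal of Global Optimization* 56.
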